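# A Brunn–Minkowski theorem for the continuous model of the final open pit problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a convex ore body has a convex optimal pit. We use the continuous model in dimension $n\ge 2$, with flat ground, a convex site, a constant slope bound and a constant extraction cost per unit volume. If the grade is uniform and some pit is profitable, we prove that the optimal pit is convex and unique. The same holds whenever $z\rho^{-1/n}$ is convex, where $z$ is the depth and $\rho$ the revenue density. When the extracted volume is bounded, these conclusions persist for all capacities from the volume of the break-even pit onwards. The capacities with a duality gap form a single, possibly empty, interval. All of this follows from a theorem on Minkowski combinations of pits. An example with affine grade on a convex polytope shows that some condition on the grade is needed.

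**Keywords** Final open pit · Convexity · Brunn–Minkowski inequality · Nested pits · Duality gap

## 1 Introduction

The design of an open pit mine starts from the choice of the region to be excavated. Ore can be reached only after the cone of rock above it has been removed, and neighbouring parcels of ore share most of that expense. The shape of the best pit therefore depends on the deposit in a nonlocal way.

Maximizing profit under the slope constraint alone is the Final Open Pit (FOP) problem. A bound on the extracted volume gives the capacitated problem (CFOP), and several periods give the dynamic problem (CDOP). For block models, Lerchs and Grossmann [13] solved the first problem and obtained a family of nested pits by varying a penalty on volume. Each of these pits solves (CFOP) for its own volume. The family can jump, however, and it then misses whole ranges of capacities. This is known as the gap problem; see Meagher et al [15].

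We work in the continuous model of Alvarez et al [3], in which a pit is described by a Lipschitz profile. Ekeland and Queyranne [8] identified a transportation problem dual to (FOP), and Griewank and Strogies [11] obtained duality results under a convex-likeness hypothesis. Amaya, Hermosilla and Molina [4] derived necessary optimality conditions, which place the floor of the pit on the zero level of the gain when the slope and capacity constraints are inactive. They stress that the problem is not convex in general. The sufficient condition recalled in [4, Remark 1] asks the gain to decrease with depth, and so it excludes ore lying under waste.

These works leave aside a basic question, which to our knowledge has not been studied: *if the ore body is convex, is the optimal pit convex?* We answer it for flat ground, a convex site, and constant slope bound and cost. The relevant function turns out to be $V=z\rho^{-1/n}$, which is convex for a convex body of uniform grade at any depth.

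- Call a pit *strong* if no smaller pit is more profitable. A Minkowski combination of strong pits is strong, provided that the corresponding functions $V$ satisfy a convexity inequality (Theorem 1). The form of $V$ is forced (Proposition 2).
- If $V$ is convex and some pit is profitable, (FOP) has exactly one solution, and it is convex (Theorem 2).
- Under the same hypotheses, the nested pits can jump only at the break-even price. From the corresponding volume onwards, (CFOP) has a unique solution, which is convex, and there is no duality gap (Theorem 3).

The closest results that we know concern perimeter. Alter, Caselles and Chambolle [2] and Alter and Caselles [1] proved convexity and uniqueness for the Cheeger set of a convex body and for the larger isoperimetric sets. Gallo et al [10] give Minkowski inclusions for these sets, and Bagagiolo et al [5] treat liquid drops of large mass. We borrow from this literature the passage from a penalized problem to a volume constraint. Its convexity proofs rely on elliptic equations, whereas our functional contains no perimeter term.

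We use instead a price adjustment of Sinkhorn type. That such iterations detect Hall's marriage condition is known from Linial et al [14] and Hayashi et al [12]. The idea of carrying convexity through them by the Prékopa and Hölder inequalities comes from Fathi et al [9]. Here the exponential kernel is replaced by the singular kernel $u^{-n}$, whose homogeneity matches the volume of the cone above a point.

Section 2 treats the problem without capacity and contains the main theorem. The capacity constraint is added in Sect. 3, and Sect. 4 lists what remains open.

## 2 The open pit problem without capacity

### 2.1 Statement of the problem

Let $n\ge2$; real mines have $n=3$. Points are written $X=(x,z)\in\mathbb R^{n-1}\times\mathbb R$, the depth of $X$ is $z(X)$, and the ground is $H=\{z>0\}$. The volume of a set $A$ is $|A|$. Extraction costs $1$ per unit volume and brings the revenue $\rho\ge0$. Given a site $\Omega\subset\mathbb R^{n-1}$ and a slope bound $\kappa$, we consider

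$$
\begin{cases}
\text{Maximize} & \displaystyle\int_\Omega\int_0^{p(x)}\big(\rho(x,z)-1\big)\,dz\,dx\\[1mm]
\text{over all} & p:\mathbb R^{n-1}\to[0,\infty)\ \text{ with } p=0\text{ outside }\Omega\\
\text{subject to} & |p(x)-p(x')|\le\kappa\|x-x'\|\quad\text{for all }x,x'.
\end{cases}\tag{P}
$$

For $n=3$ and the Euclidean norm, this is problem $(\mathrm P_{3D})$ of [4] with $p_0=0$, constant $\kappa$, gain $g=\rho-1$ and no capacity constraint.

It is convenient to work with sets. Let $C=\{(x,z): z\ge\kappa\|x\|\}$, and write $X\preceq Y$ if $Y-X\in C$, meaning that $X$ has to be removed in order to reach $Y$. A *pit* is a bounded open set $P\subset H$ that contains every $X\in H$ preceding one of its points. Equivalently, $P=\{0<z<p(x)\}$ for a nonnegative $\kappa$-Lipschitz profile $p$ with compact support. Since profiles are continuous, an inclusion between pits that holds up to a null set holds exactly.

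A pit is *admissible* if it lies in $\Omega\times\mathbb R$. Thus (P) maximizes $J(P)=\int_P(\rho-1)$ over admissible pits.

Define
$$\Delta=\{w\in C: z(w)<1\},\qquad L_wY=Y-z(Y)\,w .$$
The points of $H$ preceding $Y\in H$ are the points $L_wY$ with $w\in\Delta$, and they fill a cone of volume $|\Delta|\,z(Y)^n$. Each map $L_w$ is linear. Hence a Minkowski combination $(1-t)P_0+tP_1$ of pits is again a pit.

### 2.2 Standing assumptions

The site $\Omega$ is nonempty, open, bounded and convex, so Minkowski combinations of admissible pits are admissible. The number $\kappa>0$ is fixed, and $\|\cdot\|$ is any norm, which allows the slope bound to depend on direction.

A *density* is a bounded Borel function $\rho:H\to[0,\infty)$. We associate with it
$$V_\rho(Y)=z(Y)\,\rho(Y)^{-1/n}\in(0,+\infty].$$
Up to a constant, $V_\rho(Y)^n$ is the cost of the cone above $Y$ divided by the revenue density at $Y$. The following hypothesis is assumed only where stated:

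$$V_\rho\ \text{ is convex on } H.\tag{H}$$

**Remark 1** Let $K\subset H$ be a convex Borel set and $a>0$. Then (H) holds for the uniform grade $\rho=a\mathbf 1_K$, and for $\rho=ae^{-\beta z}\mathbf 1_K$ with $\beta\ge0$.

It also holds for a Gaussian grade $\rho=ae^{-U}\mathbf 1_K$ with any centre and covariance, provided that $K\subset\{z\ge\sqrt n\,\sigma\}$, where $\sigma^2$ is the vertical variance. Indeed, along any line we have $U''\ge (z')^2/\sigma^2$, and so on $K$
$$e^{-U/n}\big(ze^{U/n}\big)''\ \ge\ z\Big(\frac{U'}n+\frac{z'}z\Big)^2+(z')^2\Big(\frac z{n\sigma^2}-\frac1z\Big)\ \ge\ 0 .$$

### 2.3 Basics on strong pits

A Borel subset $D$ of a pit $P$ is a *bottom* of $P$ if $X\in D$, $Y\in P$ and $X\preceq Y$ imply $Y\in D$. For each pit $R$, the set $P\setminus R$ is a bottom. Conversely, every bottom has this form up to a null set: the supremum of the depths of $P\setminus D$ over $x$ (zero if there are none) is a Lipschitz profile, and its graph is negligible. A nonempty bottom has positive volume, since it contains a set $P\cap(X+C)$ with $X\in P$.

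The following terminology is adapted from [13].

**Definition 1** A pit $P$ is *strong* for $\rho$ if $\int_D\rho\ge|D|$ for every bottom $D$ of $P$. Equivalently, $J(R)\le J(P)$ for every pit $R\subset P$.

Every solution of (P) is strong. We shall use two standard comparison facts.

**Lemma 1** *Let $\rho$ be a density.*

1. *Problem (P) has a largest solution $\bar P(\rho)$, and it contains every admissible pit that is strong for $\rho$.*
2. *Let $\rho'$ be a density with $\rho'<\rho$ on $\{\rho'>0\}$. Then an admissible pit that is strong for $\rho'$ lies in every solution of (P) for $\rho$.*

*Proof* The admissible profiles form a compact set for uniform convergence, on which profit and volume are continuous. So there is a solution of greatest volume, which we call $\bar P(\rho)$.

Let $P$ be any solution, $S$ an admissible pit and $D=S\setminus P$. Then $J(P\cup S)=J(P)+\int_D(\rho-1)$. If $S$ is strong for $\rho$, it follows that $P\cup S$ is a solution. Taking $P=\bar P(\rho)$ proves point 1.

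If $S$ is strong for $\rho'$, we get $\int_D\rho\le|D|\le\int_D\rho'$. This forces $\rho'=0$ a.e. on $D$, and then $|D|=0$. □

The external tool that we need is the endpoint case of the Borell–Brascamp–Lieb inequality [6, 7].

**Lemma 2** *Let $t\in(0,1)$ and let $f_0,f_1,f_t:\mathbb R^n\to[0,\infty)$ be integrable. Suppose that*
$$f_t\big((1-t)Y_0+tY_1\big)^{-1/n}\le(1-t)f_0(Y_0)^{-1/n}+tf_1(Y_1)^{-1/n}$$
*whenever $f_0(Y_0)f_1(Y_1)>0$. Then $\int f_t\ge\min\{\int f_0,\int f_1\}$.*

### 2.4 A price test for strong pits

Fix a nonempty pit $P$ and a density $\rho$. We look for payments by which the ore at $Y$ contributes to the removal of the points $X\preceq Y$. Each $X$ should receive at least $1$, and each $Y$ should spend at most $\rho(Y)$.

The payments will have the form $\tau(\psi(Y)-\varphi(X))$, where
$$\tau(u)=u^{-n}\ \ (0<u<\infty),\qquad \tau(u)=+\infty\ \ (u\le0),\qquad\tau(+\infty)=0 .$$
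The map $\tau:[-\infty,\infty]\to[0,\infty]$ is continuous and nonincreasing. For $X,Y\in P$ and $s\in\mathbb R$, put
$$A_\psi(X,s)=\int_{\{Y\in P:\,X\preceq Y\}}\tau\big(\psi(Y)-s\big)\,dY,\qquad
B_\varphi(Y,s)=\int_{\{X\in H:\,X\preceq Y\}}\tau\big(s-\varphi(X)\big)\,dX .$$
The first is nondecreasing in $s$ and the second is nonincreasing. Starting from $\psi^0=0$, and with $\inf\emptyset=+\infty$, define
$$\varphi^k(X)=\inf\{s\in\mathbb R: A_{\psi^k}(X,s)\ge1\},\qquad
\psi^{k+1}(Y)=\inf\{s\ge0: B_{\varphi^k}(Y,s)\le\rho(Y)\}.\tag{1}$$
These functions are Borel, because the infima can be taken over rational $s$. They have the following properties.

**(a)** We have $\varphi^k\ge-|P|^{1/n}$, and $\varphi^k$ is nondecreasing for $\preceq$. Both sequences are nondecreasing in $k$.

**(b)** If $\varphi^k(X)$ is finite, then $A_{\psi^k}(X,\varphi^k(X))\le1\le A_{\psi^k}(X,s)$ for all $s>\varphi^k(X)$.

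**(c)** We have $B_{\varphi^k}(Y,s)\le\rho(Y)$ for real $s\ge\psi^{k+1}(Y)$, and $B_{\varphi^k}(Y,s)>\rho(Y)$ for $0\le s<\psi^{k+1}(Y)$.

In (a), the lower bound comes from $\psi^k\ge0$. Monotonicity in $X$ holds because the domain of integration shrinks as $X$ moves down. Monotonicity in $k$ holds because $\psi^1\ge\psi^0$ and both updates preserve order. In (b) and (c), the inequalities at the thresholds follow by monotone convergence.

We write $\varphi^\infty$ and $\psi^\infty$ for the pointwise limits. The next lemma will prevent the payments from concentrating on null sets.

**Lemma 3** *If $\varphi:P\to\mathbb R$ is Borel and nondecreasing for $\preceq$, then $B_\varphi(X,\varphi(X))=+\infty$ for a.e. $X\in P$.*

*Proof* On each vertical line, $\varphi$ is monotone and so has a finite derivative almost everywhere. By Fubini's theorem, it suffices to treat a point $X$ where this derivative exists.

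If $w=(x,r)\in C$, then $X-(0,2r)\preceq X-w$. Hence there are $M,r_0>0$ such that $\varphi(X)-\varphi(X-w)\le Mr$ for all such $w$ with $r<r_0$. The section of $C$ at depth $r$ has area proportional to $r^{n-1}$. Therefore $B_\varphi(X,\varphi(X))$ is at least a positive multiple of $\int_0^{r_0}dr/r$. □

**Proposition 1** *Let $\varphi^\infty$ be obtained from (1).*

1. *If $\varphi^\infty$ is finite on $P$, then $P$ is strong for $\rho$.*
2. *If $P$ is strong for $\rho/(1+\varepsilon)$ for some $\varepsilon>0$, then $\varphi^\infty$ is finite on $P$.*

*Proof* We abbreviate $\varphi=\varphi^\infty$ and $\psi=\psi^\infty$.

1\. For $X,Y\in P$, set $\pi(X,Y)=\tau(\psi(Y)-\varphi(X))$ if $X\preceq Y$, and $\pi(X,Y)=0$ otherwise. We claim that
$$\int_P\pi(X,Y)\,dX\le\rho(Y)\ \text{ for all }Y,\qquad\int_P\pi(X,Y)\,dY\ge1\ \text{ for a.e. }X.\tag{2}$$
The first inequality is trivial if $\psi(Y)=\infty$. Otherwise (c) gives $B_{\varphi^k}(Y,\psi(Y))\le\rho(Y)$ for every $k$, and monotone convergence applies.

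For the second, take $X$ with $B_\varphi(X,\varphi(X))=\infty$; by Lemma 3, almost every point qualifies. By monotone convergence, $B_{\varphi^k}(X,\varphi(X)+2/k)\to\infty$. Fix $k$ for which this quantity exceeds $\sup\rho$.

If $Y\in P$ and $X\preceq Y$, the cone above $Y$ contains the cone above $X$. Thus $B_{\varphi^k}(Y,\varphi(X)+2/k)>\rho(Y)$, and (a) and (c) yield
$$\psi^j(Y)>\varphi(X)+2/k\qquad\text{for all }j>k .$$
By (b), we have $A_{\psi^j}(X,\varphi(X)+1/j)\ge1$. For $j>k$ the integrand here is at most $k^n$, and it tends to $\pi(X,Y)$ as $j\to\infty$. Dominated convergence completes the proof of (2).

Now let $D$ be a bottom. If $X\in D$, then $\pi(X,\cdot)$ vanishes outside $D$. By (2) and Tonelli's theorem,
$$|D|\le\int_D\int_D\pi(X,Y)\,dY\,dX\le\int_D\rho .$$

2\. We first check by induction that $\psi^k$ is finite on $\{\rho>0\}$ and $\varphi^k$ is finite on $P$. Assume the former, and let $X\in P$. The bottom $P\cap(X+C)$ has positive volume, so $\rho>0$ on a part of it of positive volume. For some real $s$ we then have $\psi^k\le s$ on a part of positive volume. This gives $A_{\psi^k}(X,s)=\infty$, so $\varphi^k(X)$ is finite. Next,
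$$B_{\varphi^k}(Y,s)\le|P|\,\tau\big(s-\varphi^k(Y)\big)\to0\qquad\text{as }s\to\infty,$$
so $\psi^{k+1}(Y)$ is finite when $\rho(Y)>0$.

Let $G$ be the set of $Y\in P$ such that $\rho(Y)>0$ and $B_{\varphi^k}(Y,\varphi^k(Y))=\infty$ for all $k$. By Lemma 3, it has full measure in $P\cap\{\rho>0\}$. For $Y\in G$, property (c) gives $\psi^{k+1}(Y)>\varphi^k(Y)$. Moreover, $B_{\varphi^k}(Y,\cdot)$ is continuous on $(\varphi^k(Y),\infty)$ by dominated convergence. Using (c) again, we obtain
$$B_{\varphi^k}\big(Y,\psi^k(Y)\big)\ge B_{\varphi^k}\big(Y,\psi^{k+1}(Y)\big)=\rho(Y)\qquad\text{if }Y\in G\text{ and }\psi^{k+1}(Y)>0.\tag{3}$$

The set $D=\{\varphi=\infty\}$ is a bottom, and $\psi^k\to\infty$ on $D\cap G$. Let $E\subset D\cap G$ be a Borel set on which this convergence is uniform. For large $k$, (3) and Tonelli's theorem give
$$\int_E\rho\le\int_Ph_k(X)\,dX,\qquad h_k(X)=\int_{\{Y\in E:\,X\preceq Y\}}\tau\big(\psi^k(Y)-\varphi^k(X)\big)\,dY .$$
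By (b), $h_k\le1$. For $X\notin D$ we also have $h_k(X)\le|P|\,\tau(\inf_E\psi^k-\varphi(X))$, which tends to $0$. Hence $\int_E\rho\le|D|$.

By Egorov's theorem, such sets $E$ exhaust $D\cap G$ in measure, so $\int_D\rho\le|D|$. The hypothesis gives $\int_D\rho\ge(1+\varepsilon)|D|$. Therefore $|D|=0$, and the bottom $D$ is empty. □

### 2.5 Minkowski combinations and convexity of the optimal pit

For $t\in(0,1)$, we write $Y_t=(1-t)Y_0+tY_1$, and likewise for numbers and sets. The next theorem assumes no convexity or regularity of the individual deposits.

**Theorem 1** *Let $t\in(0,1)$, let $\rho_0,\rho_1,\rho_t$ be three densities, and let $P_0,P_1$ be nonempty pits that are strong for $\rho_0,\rho_1$, respectively. Suppose that*
$$V_{\rho_t}(Y_t)\le(1-t)V_{\rho_0}(Y_0)+tV_{\rho_1}(Y_1)\qquad\text{for all }Y_0\in P_0,\ Y_1\in P_1.\tag{4}$$
*Then the pit $P_t=(1-t)P_0+tP_1$ is strong for $\rho_t$.*

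*Proof* Multiplying the three densities by $1+\varepsilon$ preserves (4). Also, a pit that is strong for $(1+\varepsilon)\rho_t$ for all $\varepsilon>0$ is strong for $\rho_t$. We may thus assume that $P_i$ is strong for $\rho_i/(1+\varepsilon)$, for $i=0,1$.

Run the iteration (1) on $(P_j,\rho_j)$ for $j\in\{0,1,t\}$, and call the resulting functions $\varphi_j^k$ and $\psi_j^k$. By Proposition 1, $\varphi_0^\infty$ and $\varphi_1^\infty$ are finite. We prove that, for all $k$ and all $X_i,Y_i\in P_i$,
$$\psi_t^k(Y_t)\le(1-t)\psi_0^k(Y_0)+t\psi_1^k(Y_1),\tag{5}$$
$$\varphi_t^k(X_t)\le(1-t)\varphi_0^k(X_0)+t\varphi_1^k(X_1).\tag{6}$$
Then $\varphi_t^\infty$ is finite on $P_t$, and Proposition 1 gives the conclusion. Inequality (5) is trivial for $k=0$, and the induction has two steps.

1\. *Inequality (5) implies (6).* Take $s_i>\varphi_i^k(X_i)$ for $i=0,1$, and $\delta>0$. For $j\in\{0,1,t\}$ define
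$$f_j(Y)=\max\{\psi_j^k(Y)-s_j,\ \delta\}^{-n}\quad\text{on }P_j\cap(X_j+C),$$
and $f_j=0$ elsewhere. If $f_0(Y_0)f_1(Y_1)>0$, then $Y_t\in P_t\cap(X_t+C)$, because $C$ is convex. The function $u\mapsto\max\{u,\delta\}$ is convex and nondecreasing, so (5) gives the hypothesis of Lemma 2.

We apply that lemma and let $\delta\downarrow0$. By monotone convergence and (b),
$$A_{\psi_t^k}(X_t,s_t)\ge\min_{i=0,1}A_{\psi_i^k}(X_i,s_i)\ge1 .$$
Thus $\varphi_t^k(X_t)\le s_t$, and (6) follows as $s_i\downarrow\varphi_i^k(X_i)$.

2\. *Inequality (6) implies (5) for $k+1$.* We may assume that $s_i=\psi_i^{k+1}(Y_i)$ is finite for $i=0,1$. Then $\rho_i(Y_i)\ge B_{\varphi_i^k}(Y_i,s_i)>0$, so $b_i=V_{\rho_i}(Y_i)$ is finite.

For $w\in\Delta$ and $j\in\{0,1,t\}$, put $u_j(w)=s_j-\varphi_j^k(L_wY_j)$. The change of variables $X=L_wY_j$ gives
$$B_{\varphi_j^k}(Y_j,s_j)=z(Y_j)^n\int_\Delta\tau(u_j)\,dw.\tag{7}$$
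For $i=0,1$, property (c) therefore reads $\int_\Delta\tau(u_i/b_i)\,dw\le1$. In particular, $u_0$ and $u_1$ are positive almost everywhere.

Since $L_w$ is linear, (6) gives $u_t\ge(1-t)u_0+tu_1$. With $b_t=(1-t)b_0+tb_1$ and $\theta=tb_1/b_t$, this is
$$\frac{u_t}{b_t}\ge(1-\theta)\frac{u_0}{b_0}+\theta\,\frac{u_1}{b_1}.$$
As $\tau$ is convex and decreasing on $(0,\infty)$, we obtain $\int_\Delta\tau(u_t/b_t)\,dw\le1$. By (7) and (4),
$$B_{\varphi_t^k}(Y_t,s_t)\le z(Y_t)^n\,b_t^{-n}\le\rho_t(Y_t).$$
Since $s_t\ge0$, this shows that $\psi_t^{k+1}(Y_t)\le s_t$. □

Combining the theorem with Lemma 1 gives an inclusion for optimal pits.

**Corollary 1** *If (4) holds for all $Y_0,Y_1\in H$, then*
$$(1-t)\bar P(\rho_0)+t\bar P(\rho_1)\subset\bar P(\rho_t).$$
*This applies in particular to $\rho_j=a\mathbf 1_{K_j}$, where $a>0$, the sets $K_0,K_1\subset H$ are compact, and $K_t=(1-t)K_0+tK_1$.*

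When both pits on the left are nonempty, the classical Brunn–Minkowski inequality yields
$$|\bar P(\rho_t)|^{1/n}\ge(1-t)|\bar P(\rho_0)|^{1/n}+t|\bar P(\rho_1)|^{1/n}.$$

We can now answer the question of the introduction.

**Theorem 2** *Assume (H). Then $\bar P(\rho)$ is convex. If some admissible pit has positive profit, then $\bar P(\rho)$ is the only solution of (P).*

*Proof* Let $P=\bar P(\rho)$. Corollary 1, with three equal densities, gives $(1-t)P+tP\subset P$. Hence $P$ is convex.

Suppose that $J(P)>0$, and let $P'$ be any solution. For $s>0$, define a density $\rho^s$ by $V_{\rho^s}=V_\rho+s$. Then $\rho^s<\rho$ on $\{\rho^s>0\}$, and $\rho^s\uparrow\rho$ as $s\downarrow0$. Fix $s$ so small that $\int_P(\rho^s-1)>0$. The pit $R=\bar P(\rho^s)$ is then nonempty.

By (H), inequality (4) holds for $\rho_0=\rho$, $\rho_1=\rho^s$ and $\rho_t=\rho^{ts}$. So $(1-t)P+tR$ is strong for $\rho^{ts}$, and point 2 of Lemma 1 gives
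$$(1-t)P+tR\subset P'\qquad\text{for all }t\in(0,1).$$
Let $X\in P$ and $Y\in R$. Since $P$ is open, it contains $(X-tY)/(1-t)$ for small $t$, and so $X\in P'$. Thus $P\subset P'$, and equality holds because $P$ is the largest solution. □

In terms of profiles, the set $\{\bar p>0\}$ is convex and the optimal profile $\bar p$ is concave on it.

### 2.6 On the hypothesis on the grade

The function $V_\rho$ is exactly the one that the Minkowski property requires.

**Proposition 2** *For a continuous function $r:H\to(0,\infty)$, the following are equivalent.*

1. *The function $z\,r^{-1/n}$ is convex.*
2. *For all $a>0$, $t\in(0,1)$ and compact $K_0,K_1\subset H$, if $P_0,P_1$ are nonempty pits with $P_i$ strong for $ar\mathbf 1_{K_i}$, then $P_t$ is strong for $ar\mathbf 1_{K_t}$.*

*Proof* Theorem 1 shows that 1 implies 2. For the converse, put $V=z\,r^{-1/n}$, and fix $Y_i\in H$ and $b_i>V(Y_i)$ for $i=0,1$. Let $K_j$ be the closed coordinate cube with centre $Y_j$ and side $\delta b_j$, and let $a=|\Delta|\delta^{-n}$. As $\delta\to0$,
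$$\int_{K_j}ar\to|\Delta|\,r(Y_j)\,b_j^n,\qquad j\in\{0,1,t\}.$$

For $i=0,1$, the cube $K_i$ lies in a conical pit whose volume tends to $|\Delta|z(Y_i)^n$. This pit has positive profit for small $\delta$. A most profitable pit $P_i$ inside it is therefore nonempty and strong.

By 2, the nonempty pit $P_t$ is strong, so it meets $K_t$ and
$$|\Delta|\big(z(Y_t)-\delta b_t\big)^n\le|P_t|\le\int_{K_t}ar .$$
In the limit we get $V(Y_t)\le b_t$. It remains to let $b_i\downarrow V(Y_i)$. □

Theorem 2 also fails if (H) is replaced by concavity of the grade on a convex ore body.

**Example 1** Let $n=3$, $\Omega=(\tfrac32,4)\times(0,1)$, and
$$K=\{(x,z): x\in\Omega,\ 5x_1-6<z<6x_1-6\},\qquad\rho=(1+x_1)\mathbf 1_K .$$
We claim that, for all large $\kappa$, no solution of (P) is convex.

Let $F(x,s)=\int_0^s(\rho(x,z)-1)\,dz$. Its only local maxima on $s\ge0$ are
$$F(x,0)=0\qquad\text{and}\qquad F(x,6x_1-6)=(x_1-2)(x_1-3).$$
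For $x_1\ne2,3$ it thus has a unique maximizer $p_\infty(x)$, equal to $0$ if $2<x_1<3$ and to $6x_1-6$ otherwise.

Take optimal profiles $p_\kappa$ along any sequence $\kappa\to\infty$. The function $p_\infty$ is an $L^1$ limit of nonnegative functions in $\mathcal C_0^\infty(\Omega)$, each of which is admissible for large $\kappa$. Hence the nonnegative functions $F(\cdot,p_\infty)-F(\cdot,p_\kappa)$ tend to $0$ in $L^1(\Omega)$. Along a subsequence, $p_\kappa\to p_\infty$ almost everywhere.

Choose three points of convergence with the same $x_2$, and with $x_1$ in $(\tfrac32,2)$, $(2,3)$ and $(3,4)$, respectively. At depth $1$, the pit eventually contains the two outer points and misses the middle one. This proves the claim.

## 3 The open pit problem with capacity

### 3.1 Statement of the problem

We now impose the capacity constraint of [4], with effort density $e=1$. For $c>0$, consider
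$$v(c)=\max\{J(P): P\text{ admissible},\ |P|\le c\}.\tag{P$_c$}$$
The maximum is attained, by compactness. Put $J_\lambda(P)=\int_P(\rho-\lambda)$. The Lagrangian dual value is
$$d(c)=\inf_{\lambda\ge1}\Big\{\max_{P\text{ admissible}}J_\lambda(P)+(\lambda-1)c\Big\}\ \ge\ v(c).$$
In the notation of [4], the multiplier is $\bar\lambda=1-\lambda$.

### 3.2 Standing assumptions

In this section we assume (H), and that some admissible pit has positive profit. Then
$$\lambda^*=\sup\Big\{\frac1{|P|}\int_P\rho:\ P\ne\emptyset\text{ admissible}\Big\}$$
lies in $(1,\infty)$. The *nested pits* are $N_\lambda=\bar P(\rho/\lambda)$, for $1\le\lambda\le\lambda^*$. We call $N_{\lambda^*}$ the *break-even pit*, since $J_{\lambda^*}(N_{\lambda^*})=0$, and we set $c^*=|N_{\lambda^*}|$.

### 3.3 Optimal pits and the duality gap

**Theorem 3** *Under these assumptions, the following hold for $c>0$.*

1. *If $c\ge c^*$, then $v(c)=d(c)$, and $(\mathrm P_c)$ has exactly one solution $Q(c)$. This pit is convex, is one of the nested pits, and has volume $\min\{c,|N_1|\}$.*
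2. *The ratio $v(c)/c$ is nondecreasing for $c\le c^*$ and nonincreasing for $c\ge c^*$.*
3. *There is $c_0\in[0,c^*]$ such that $v(c)<d(c)$ if and only if $c<c_0$. If $\rho=0$ on $\{z<h\}$ for some $h>0$, then $c_0\ge|\Delta|h^n$.*

*Proof* We take the three points in turn.

1\. By Lemma 1, $N_\lambda$ shrinks as $\lambda$ increases. Each $\rho/\lambda$ satisfies (H). By Theorem 2, $N_\lambda$ is convex, and for $\lambda<\lambda^*$ it is the only maximizer of $J_\lambda$.

Let $\lambda_k\to\lambda$ in $[1,\lambda^*]$. Any uniform cluster point of the profiles of $N_{\lambda_k}$ defines a maximizer of $J_\lambda$. If $\lambda<\lambda^*$, this maximizer is $N_\lambda$ by uniqueness. If $\lambda=\lambda^*$, it contains the largest maximizer $N_{\lambda^*}$ and so equals it. Hence $\lambda\mapsto|N_\lambda|$ is continuous.

If $c\ge|N_1|$, the assertion holds with $Q(c)=N_1$. If $c^*\le c<|N_1|$, choose $\lambda\in(1,\lambda^*]$ with $|N_\lambda|=c$. For every pit $P$ feasible for $(\mathrm P_c)$,
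$$J(P)=J_\lambda(P)+(\lambda-1)|P|\le J_\lambda(N_\lambda)+(\lambda-1)c=J(N_\lambda).$$
Thus $N_\lambda$ is a solution and $v(c)=d(c)$. In the case of equality, $P$ maximizes $J_\lambda$ and has volume $c$. It then lies in $N_\lambda$ and coincides with it.

2\. For $c\ge c^*$ we have $v(c)/c=d(c)/c$, which is nonincreasing because $\max J_\lambda\ge0$.

Now let $c<c'\le c^*$. We may assume that $v(c)>0$. Let $P$ solve $(\mathrm P_c)$ and put $\mu=1+v(c)/c$. Then $J_\mu(P)\ge0$ and $\mu\le\lambda^*$. Hence $J_\mu$ has a nonempty maximizer $S$ among the pits contained in $P$.

Both $S$ and $N_{\lambda^*}$ are strong for $\rho/\mu$. By Theorem 1, so is $S_t=(1-t)S+tN_{\lambda^*}$, and in particular $J_\mu(S_t)\ge0$. The sets $S_t$ vary continuously in the Hausdorff distance, so their profiles and volumes vary continuously as well. Since $|S_0|\le c$ and $|S_1|=c^*$, there is $t$ with $|S_t|=c'$. Therefore
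$$v(c')\ge J(S_t)\ge(\mu-1)c'=\frac{v(c)}c\,c' .$$

3\. Let $P\neq\emptyset$ be admissible and $\theta=\min\{1,c/|P|\}$. For $\lambda\ge1$ we have
$$\max J_\lambda\ge\theta J_\lambda(P)\ge\theta J(P)-(\lambda-1)c,$$
and so $d(c)\ge\theta J(P)$. Taking $P=N_1$ shows that $d(c)>0$ for all $c>0$.

For $c\le c^*$, taking $P=N_{\lambda^*}$ gives $d(c)\ge(\lambda^*-1)c$. The choice $\lambda=\lambda^*$ in the definition of $d$ gives the reverse inequality. In this range, then, there is a gap exactly when $v(c)/c<\lambda^*-1$.

By points 1 and 2, the capacities with a gap form an initial segment of $(0,c^*)$. This segment is open, since $v$ is upper semicontinuous by compactness. We call it $(0,c_0)$.

Finally, a pit of volume less than $|\Delta|h^n$ lies in $\{z<h\}$. If $\rho$ vanishes there, then $v(c)=0<d(c)$ for all $c<|\Delta|h^n$. □

A profitable convex body of uniform grade under a layer of waste thus produces exactly one gap.

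The theorem also solves the dynamic problem when the first period is large enough. Given capacities $c_1,\dots,c_T>0$ and discount factors $\beta_1>\dots>\beta_T>0$, a *plan* is a chain of admissible pits $\emptyset=R_0\subset\dots\subset R_T$ with $|R_j\setminus R_{j-1}|\le c_j$. Its value is $\sum_j\beta_j\,(J(R_j)-J(R_{j-1}))$.

**Corollary 2** *Under the assumptions of Sect. 3.2, if $c_1\ge c^*$, then the only optimal plan is $R_j=Q(c_1+\dots+c_j)$. In particular, all its pits are convex.*

*Proof* With $\beta_{T+1}=0$, the value of any plan is
$$\sum_j(\beta_j-\beta_{j+1})J(R_j)\le\sum_j(\beta_j-\beta_{j+1})\,v(c_1+\dots+c_j).$$
By point 1 of Theorem 3, equality holds exactly for the stated pits, and these pits form a plan. □

## 4 Future work and final remarks

For flat ground, a convex site, and constant slope bound and cost, we have shown that a profitable deposit satisfying (H) has a unique optimal pit, which is convex. The same holds under any capacity $c\ge c^*$.

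We have not determined the shape of the solutions for $c<c^*$. They need not be convex in general: if $\rho$ is a constant greater than $1$, every admissible pit of volume $c$ is optimal. We do not know whether they are convex when the ore lies under a layer of waste, nor whether $c_0=c^*$ in that case.

Proposition 2 shows that (H) is the right condition for the Minkowski property. We do not claim that it is necessary for the convexity of a single optimal pit. It would be interesting to characterize the grades for which every convex ore body has a convex pit.

Finally, the proof of Theorem 1 uses that the precedence relation is convex and that the cone above a point, with its cost, is a dilate of one fixed cone. The variable slope bounds, effort densities and initial profiles allowed in [4] do not have these properties in general, and they require further ideas.
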